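# Superlinear convergence of Newton-like methods with fixed coefficients and no Jacobian update

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Newton-like iterations that freeze one matrix for the whole computation and form only linear combinations of corrections, with coefficients prescribed independently of the problem. We show that, in exact arithmetic, such iterations can converge superlinearly. For a $C^3$ scalar equation with a simple zero at which $f''\ne0$, an explicit scheme with four function values per cycle has local R-order at least two. For systems we assume real analyticity, the usual contraction condition for the chord method, and the absence of a diagonal block that is linear in its own unknowns. Under these assumptions, one table of coefficients for each dimension has efficiency index greater than one, and a single table converges superlinearly in all dimensions. The block condition cannot be dropped: if there is a linear block, every table fails for almost every scaling of that block. The results concern what is possible in principle, and no practical advantage is claimed.

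**Keywords** Nonlinear equations · Frozen Jacobian · Multipoint methods · Superlinear convergence · Computational efficiency

**Mathematics Subject Classification** 65H10 · 65Y20 · 41A25

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$, and consider the computation of a solution $r$ of $F(x)=0$ from an approximation $x_0$. Newton's method converges quadratically, but needs a new Jacobian and a new factorization at every step. The chord method
$$x\mapsto x-G(x),\qquad G=F'(x_0)^{-1}F,$$
needs only one of each, but in general converges linearly [7].

Many methods lie between these two. Traub [13] and Shamanskii [10] obtain order $s+1$ by renewing the Jacobian after $s$ chord steps. Sharma and Guha [11] renew it after the three steps
$$y=x_0-G(x_0),\qquad z=y-5G(y),\qquad x_1=y-\tfrac95G(y)-\tfrac15G(z).\tag{1}$$
For scalar equations, these constants raise the order from four to five. The mechanism is visible on a quadratic. If $G(x_0+u)=-h+u+Au^2$, then (1) gives
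$$x_1-x_0=h-Ah^2+2A^2h^3-5A^3h^4 .$$
The scheme never multiplies two computed quantities. It obtains the last term by making the equation square a number for it.

This suggests a question. *If the constants are chosen well enough, does the Jacobian ever have to be renewed?* More precisely, can a method that only combines values of $G$, with coefficients fixed in advance, converge superlinearly?

Earlier work points to a negative answer. Quasi-Newton methods [3] and the inverse-free methods of Ulm [14] and Hald [5] converge superlinearly, but they compute their coefficients or matrices from the data. The same holds for the scalar methods of Kung and Traub, recently proved optimal by Colbrook [4]. Methods with prescribed coefficients are studied in optimization as *fixed-step* or *oblivious* methods [1, 12], and all convergence guarantees known to us for them are at best linear. Arjevani and Shamir [1] proved that their worst-case rate is at best linear even in fixed dimension, using linear equations as the hard instances.

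We show that the answer is positive for real analytic systems that satisfy the chord contraction condition and have no linear block. The method uses the nonlinearity of $F$ to carry out the arithmetic of Ulm's iteration. Conversely, a linear block defeats every such method for almost every scaling of that block.

Several ingredients are borrowed.

- Finite differences of a non-affine scalar function yield products, and hence reciprocals. This is known in neural network approximation; see Kidger and Lyons [6].
- Reciprocals are computed by Schulz's iteration [9].
- Scalars are extracted from alternating expressions, as in Razmyslov's theory of polynomial identities [8].
- The negative result uses the reduction to polynomials found in [1].

The main new difficulty is that a method with scalar coefficients has no access to coordinates, and cannot know the block structure of the system.

Section 2 contains the definitions. Section 3 treats scalar equations and Sect. 4 treats systems. Section 5 determines the effect of linear blocks. Examples are given in Sect. 6 and concluding remarks in Sect. 7.

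## 2 Preliminary results

### 2.1 Fixed-coefficient methods

Let $\Gamma$ be a constant matrix and put $G=\Gamma F$. The main example is $\Gamma=F'(x_0)^{-1}$. A *fixed-coefficient method* is a table of real numbers $a_{ij},b_{sj}$, which produces
$$y_i=x_0-\sum_{j<i}a_{ij}G(y_j),\qquad x_s=x_0-\sum_{j\le s}b_{sj}G(y_j),\qquad i,s\ge1.\tag{2}$$
The $y_i$ are auxiliary points, and $x_s$ is the approximation after $s$ evaluations. The table does not depend on $F$, $\Gamma$ or $x_0$. The scheme (1) is a finite table of this kind.

Except in Sect. 3, $F$ is real analytic on $\mathbb R^n$. We use the standard condition for the chord method.

**(A)** In some norm, $\|I-G'(x)\|\le q<1$ for $\|x-x_0\|\le R$, and $\|G(x_0)\|\le(1-q)R$.

Under (A), this ball contains a unique zero $r$, and $t$ chord steps have error at most $q^tR$.

### 2.2 Convergence and efficiency

Convergence is *superlinear* if $\|x_s-r\|^{1/s}\to0$. The *efficiency index* is the R-order per evaluation,
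$$E=\liminf_{s\to\infty}\bigl(-\log\|x_s-r\|\bigr)^{1/s}.$$
A linearly convergent method has $E=1$.

### 2.3 Linear blocks

Let $V$ be the smallest subspace with $G(x_0+V)\subseteq V$. It exists because this property is preserved by intersections. All points (2), and under (A) also $r$, lie in $x_0+V$.

A subspace $U\subseteq V$ is *invariant* if $G'(x)U\subseteq U$ for all $x\in x_0+V$. Differentiation then gives $G''(x)(V,U)\subseteq U$.

A *linear block* is a pair of invariant subspaces $U_1\subsetneq U_2$ such that $G''(x)(U_2,U_2)\subseteq U_1$ for all $x\in x_0+V$. In coordinates adapted to $U_1\subset U_2\subseteq V$, this means
$$G=\bigl(G_1(u_1,u_2,u_3),\ \ A(u_3)u_2+a(u_3),\ \ G_3(u_3)\bigr),\tag{3}$$
where the first or third group may be absent. Our second condition is the following.

**(B)** There is no linear block.

### 2.4 Programs

Take $x_0=0$. A *program* starts from the zero vector and executes a fixed finite list of instructions. Each instruction forms, from earlier vectors, one of
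$$\alpha u+\beta v\ \ (\alpha,\beta\in\mathbb Q),\qquad G(y),\qquad G'(y)u,\qquad G''(y)(u,v).$$
We call $y$ a *base point*.

**Lemma 1** *Let a program of length $c$ and numbers $t,\varepsilon>0$ be given. There is a finite rational table (2), with at most $4c$ evaluations, that reproduces the result of the program within $\varepsilon$. It does so in every dimension, for every $G$ whose derivatives of orders $0$ to $3$ are bounded by $t$ within distance $1$ of the base points.*

*Proof* Replace the last two kinds of instruction by
$$\frac{G(y+\delta u)-G(y)}{\delta},\qquad \frac{G(y+\delta u+\delta v)-G(y+\delta u)-G(y+\delta v)+G(y)}{\delta^2}.$$
By Taylor's formula and induction over the instructions, every vector changes by at most $C\delta$ when $0<\delta\le\delta_0$. Here $C$ and $\delta_0$ depend only on the program and on $t$. Choose a small rational $\delta$. ∎

## 3 Basic method

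Consider a scalar equation $f(x)=0$. Put $g=f/f'(x_0)$, $\delta_k=2^{-2^k}$ and
$$Q_k(u)=\delta_k^{-2}\bigl[g(x_0+\delta_ku)-g(x_0)-\delta_ku\bigr].$$
Starting from $\xi_0=x_0$ and $\sigma_0=g(x_0-g(x_0))$, iterate
$$\begin{aligned}
\sigma_{k+1}&=2\sigma_k-\delta_k^{-1}\bigl[g\bigl(\xi_k+\delta_kQ_k(\sigma_k)\bigr)-g(\xi_k)\bigr],\\
\xi_{k+1}&=\xi_k-\tfrac12\bigl[Q_{k+1}\bigl(\sigma_{k+1}+g(\xi_k)\bigr)-Q_{k+1}(\sigma_{k+1})\bigr].
\end{aligned}\tag{4}$$
This is a method of the form (2). Since $Q_{k+1}(\sigma_{k+1})$ is reused, each cycle needs four new values of $f$.

**Theorem 1** *Let $f$ be $C^3$ near a simple zero $r$, with $f''(r)\ne0$. If $x_0$ is sufficiently close to $r$, then the sequence $\xi_k$ converges to $r$ with R-order at least two. Hence $E\ge2^{1/4}$.*

*Proof* We may assume $x_0\neq r$. Put
$$A=\tfrac12g''(x_0),\qquad e_k=\xi_k-r,\qquad \gamma_k=Ag'(r)\sigma_k,\qquad \beta_k=\delta_k|\sigma_k|.$$
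The constants below do not depend on $k$ or $x_0$. Taylor's formula gives $Q_k(u)=Au^2(1+O(\delta_ku))$ and $Q_k'(u)=2Au(1+O(\delta_ku))$. Therefore, as long as $|\gamma_k|\le2$ and $e_k,\beta_k,\beta_{k+1}$ are small,
$$\begin{aligned}
\gamma_{k+1}&=2\gamma_k-\gamma_k^2\bigl(1+O(|e_k|+\beta_k)\bigr),\\
e_{k+1}&=e_k\bigl(1-\gamma_{k+1}+O(|e_k|+\beta_{k+1})\bigr).
\end{aligned}\tag{5}$$
Initially $\gamma_0=A^2e_0^2(1+O(e_0))>0$.

By induction, during the first $O(\log(1/|e_0|))$ cycles we have
$$0<\gamma_{k+1}\le\min(2\gamma_k,\tfrac32),\qquad \beta_k\le2^k\delta_k|\sigma_0|=O(e_0^2),\qquad |e_k|\le2|e_0|.$$
The last bound holds because each cycle multiplies $|e_k|$ by at most $1+O(|e_0|)$.

During these cycles $\gamma_{k+1}\ge1.4\gamma_k$ whenever $\gamma_k\le\frac12$, and $1-\gamma_{k+1}=(1-\gamma_k)^2+O(e_0)$. Hence, for small $e_0$, the quantity
$$\omega_k=\max\bigl(|1-\gamma_k|,\ |e_k|^{1/2},\ \delta_k^{1/2}\bigr)$$
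falls below any prescribed constant within this initial phase. From then on $\beta_k=O(\delta_k)$, and (5) gives $\omega_{k+1}\le C\omega_k^2$. ∎

**Remark 1** The number $A\sigma_k$ converges to $1/g'(r)$, but the method never forms it. Multiplication by this number is performed by the equation, through $Q_k$.

## 4 Generalized method

For systems, $G''$ is a nonassociative product, and (4) has no direct analogue. We instead build small programs, called *units*, each of which does ordinary arithmetic on blocks of one size. Throughout this section $x_0=0$, conditions (A) and (B) hold, and $V\ne0$ (otherwise $r=x_0$).

### 4.1 Quotients

Extend $G'(x)$ and $G''(x)$, for real $x\in V$, complex-linearly to $\mathcal V=V\otimes\mathbb C$. A *quotient* is a space $W=\mathcal V/Z$, where $Z$ is a complex invariant subspace. The maps $G'(x)$ and $G''(x)$ act on $W$. Programs always run in the real space $V$, and we study the images of their vectors in $W$.

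We say that $W$ has *type* $(\nu,\rho)$ if $\dim W=\nu$, if $W$ has exactly one minimal nonzero invariant subspace $U$, and if $\dim U=\rho$. We call $U$ the *core* of $W$.

**Lemma 2** *Let $W$ have core $U$, and let $\mathcal A$ be the unital complex algebra generated on $W$ by the maps $G'(x)$. Then some $G''(x)$ is nonzero on $U\times U$, and $\mathcal A$ contains every linear map $W\to U$.*

*Proof* For an invariant $Y\subseteq\mathcal V$, let $[Y]\subseteq Y$ be the smallest invariant subspace containing all $G''(x)(Y,Y)$. The spaces $Y\cap\bar Y$ and $Y+\bar Y$ are complexifications of real invariant subspaces. Hence (B) gives
$$Y\cap\bar Y=[Y\cap\bar Y]\subseteq[Y],\qquad Y+\bar Y=[Y+\bar Y]\subseteq[Y]+\bar Y.$$
Intersecting the second inclusion with $Y$ shows that $[Y]=Y$. Apply this to the preimage of $U$. We obtain $B=G''(x)$ and $u_0,v_0\in U$ with $B(u_0,v_0)\ne0$.

Let $\mathcal H$ be the ideal of those elements of $\mathcal A$ whose range lies in $U$. It contains $B(u_0,\cdot)$, because directional derivatives of $G'$ lie in $\mathcal A$. The common kernel of $\mathcal H$ is invariant and does not contain $v_0$. Since every nonzero invariant subspace contains $U$, this kernel is zero. Thus the functionals $\ell\circ H$, with $\ell\in U^*$ and $H\in\mathcal H$, span $W^*$.

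By Burnside's theorem, a unital algebra acting irreducibly on a finite-dimensional complex space contains all its endomorphisms. So $\mathcal A$ induces every endomorphism of $U$. It follows that $\mathcal H$ contains all maps $w\mapsto\ell(Hw)u$ with $u\in U$, and these span the linear maps $W\to U$. ∎

The next lemma supplies generic coefficients without knowledge of the problem. For $l\ge2$ put
$$\alpha^{(l)}=\bigl(2^{-l},2^{-l^2},\dots,2^{-l^N}\bigr),\qquad K_l=\bigl\{z\in\mathbb C:\ 2^{-l^{N+1}}\le|z|\le l,\ \ |\arg z|\notin(1/l,2/l)\bigr\}.$$

**Lemma 3** *If $\varphi:\mathbb R^N\to\mathbb C$ is real analytic and not identically zero, then $\varphi(\alpha^{(l)})\in K_l$ for all large $l$. Moreover, there are polynomials $\pi_l$ with rational coefficients, independent of $\varphi$, such that $|1-z^3\pi_l(z)|\le\frac12$ on $K_l$.*

*Proof* Near $0$ write $\varphi=\alpha_N^{j}\bigl(\varphi_1(\alpha_1,\dots,\alpha_{N-1})+O(\alpha_N)\bigr)$ with $\varphi_1\not\equiv0$. Induction on $N$ gives
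$$\varphi(\alpha^{(l)})=c\,2^{-(j_1l+\dots+j_Nl^N)}\bigl(1+O(2^{-l})\bigr),\qquad c\ne0,\quad j_i\ge0.$$
The bounds on the modulus follow. The argument is within $O(2^{-l})$ of $\arg c$, so it eventually avoids the two gaps, whether or not $\arg c=0$.

The compact set $K_l$ has connected complement and omits $0$. By Runge's theorem, $z^{-3}$ is a uniform limit of polynomials on it. Since $K_l$ is symmetric about the real axis, their coefficients may be taken real, and then rational. ∎

### 4.2 The unit of type $(\nu,\rho)$

Fix $1\le\rho\le\nu$. A *free combination* is a linear combination whose coefficients are new real parameters. Define the following objects.

- Put $g_1=G(0)$. For $2\le i\le2\nu$, let $g_i$ be the value of $G$ at a free combination of $g_1,\dots,g_{i-1}$.
- Let $p_0,\dots,p_{\nu^2}$ and $e_1,\dots,e_\nu$ be free combinations of $g_1,\dots,g_{2\nu}$, and put $B=G''(p_0)$.
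- For $j\le\rho$ and $i\le\nu$, let $A_j,A_{ji},A'_{ji}$ be free combinations of all products of at most $\nu^2$ factors from $G'(p_1),\dots,G'(p_{\nu^2})$, including the empty product.

Write $C_{ji}(u)$ for the operator $A'_{ji}B(A_{ji}u,\cdot)$, and set
$$\Psi(u_1,\dots,u_\nu;v)=\sum_{\sigma\in S_\nu}\operatorname{sgn}\sigma\sum_{j=1}^{\rho}C_{j1}(u_{\sigma(1)})\cdots C_{j\nu}(u_{\sigma(\nu)})A_jv.$$
Let $e=(e_1,\dots,e_\nu)$, and define $c=(c_1,\dots,c_\nu)$ by
$$c_i=\Psi\bigl(e;\Psi(e;e_i)\bigr)\quad(i\le\rho),\qquad c_i=e_i\quad(i>\rho).$$
Let $c[i\to u]$ denote $c$ with its $i$th entry replaced by $u$, and put
$$\theta_i(u,v)=\sum_{j=1}^{\rho}\Psi\bigl(c[j\to v];\ \Psi(c[i\to u];e_j)\bigr),\qquad u*v=\theta_1(u,v).$$

The total number $N$ of parameters depends only on $(\nu,\rho)$. Given an integer $t\ge2$, we assign them the values $\alpha^{(l)}$. Here $l$ is the largest integer $l\ge2$ for which $2^{l^{N+1}}$, the degree of $\pi_l$, and the moduli of its coefficients are all at most $t$. If there is none, take $l=2$. Then $l\to\infty$ as $t\to\infty$.

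Finally, let $L$ be the operator $v\mapsto c_1*v$. For an integer $m$ define
$$z_0=\pi_l(L)Lc_1,\qquad z_{k+1}=2z_k-L(z_k*z_k),\qquad \mu_i(u,v)=z_m*\theta_i(u,v).$$
Computing $z_m$ takes $O(t+m)$ instructions. Each later use of $\mu_i$ takes $O(1)$ instructions. The constants depend only on $(\nu,\rho)$.

**Lemma 4** *Let $W$ be a quotient.*

*(a) All $\mu_i$ vanish on $W$ if $\dim W<\nu$. They also vanish if $\dim W=\nu$ and $W$ has a nonzero invariant subspace of dimension less than $\rho$.*

*(b) Let $W$ have type $(\nu,\rho)$ and core $U$. For all large $t$, the tuple $c$ is a basis of $W$ with $\|c_i\|=O(1)$ and $|\det c|\ge1/t$, and $c_1,\dots,c_\rho$ span $U$. Moreover,*
$$\mu_i(u,v)=\lambda\,u^i\,\Pi v,\qquad |1-\lambda|\le2^{-2^m}.\tag{6}$$
*Here $u^i$ denotes the $i$th coordinate in the basis $c$, and $\Pi v=\sum_{j\le\rho}v^jc_j$ is a projection onto $U$.*

*Proof* Determinants on $W$ refer to any fixed basis. The map $\Psi$ is multilinear and alternating in $u_1,\dots,u_\nu$. It therefore vanishes if $\dim W<\nu$, and then so do the $\mu_i$.

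Let $\dim W=\nu$. Then $\Psi(u;v)=\det(u)Xv$ for a linear map $X$. If $U$ is a nonzero invariant subspace, then $\Psi$ vanishes on $W/U$, so $XW\subseteq U$. Hence $c_j=\det(e)^2X^2e_j\in U$ for $j\le\rho$, and
$$\theta_i(u,v)=\det c[i\to u]\ \sum_{j\le\rho}\det c[j\to v]\ X^2e_j.\tag{7}$$
If $\dim U<\rho$, then $\det c=0$, and (7) gives $L=0$. Thus every $z_k$ vanishes, which proves (a).

For (b), we first show that $\det c$ is not identically zero as a function of the parameters. Write $W=\mathcal V/Z$. For $u\in V\cap Z$, invariance gives $G(x+u)-G(x)\in V\cap Z$. So the image of $G(x)$ in $W$, and the maps induced by $G'(x)$ and $G''(x)$, depend only on $x$ modulo $V\cap Z$.

Suppose that $g_1,\dots,g_{i-1}$ and $V\cap Z$ span a proper subspace $V'$ of $V$. By minimality of $V$, the map $G$ sends some point of $V'$ outside $V'$. This point may be taken in the span of $g_1,\dots,g_{i-1}$. Since $V/(V\cap Z)$ has real dimension at most $2\nu$, we can therefore make $g_1,\dots,g_{2\nu}$ span it.

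Now choose $p_0$ so that $B(u_0,v_0)\neq0$ for some $u_0,v_0\in U$. Choose $p_1,\dots,p_{\nu^2}$ so that the $G'(p_i)$ span the same space of operators on $W$ as all the $G'(x)$. Their products of length at most $\nu^2$ span $\mathcal A$, since the span grows strictly with the length until it stabilizes.

With these choices fixed, $\det c$ is a polynomial in the remaining parameters. It suffices to make it nonzero for complex values of them. Let $e$ be a basis of $W$ whose first $\rho$ vectors span $U$, and use its coordinates for the moment. By Lemma 2 we can arrange that
$$A_jv=v^jv_0,\qquad A_{ji}u=u^iu_0,\qquad A'_{j1}B(u_0,v_0)=e_j,\qquad A'_{ji}B(u_0,v_0)=v_0\quad(i>1).$$
Then $\Psi(e;v)=\sum_{j\le\rho}v^je_j$. So $c=e$ and $\det c\ne0$.

Whenever $\det c\ne0$, formula (7) and Cramer's rule give $\theta_i(u,v)=\kappa\,u^i\,\Pi v$, where
$$\kappa=\Bigl(\frac{\det c}{\det e}\Bigr)^2=\det(e)^{4\rho-2}\det\bigl(X^2e_1,\dots,X^2e_\rho,e_{\rho+1},\dots,e_\nu\bigr)^2.$$
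Both $\det c$ and $\kappa$ are nonzero analytic functions of the parameters. By Lemma 3, for large $t$ we have $|\det c|\ge1/t$ and $\kappa\in K_l$. The $c_i$ are bounded because the parameters tend to zero.

Each $z_k$ is a multiple of $c_1$. The numbers $\lambda_k=\kappa^2z_k^1$ satisfy
$$\lambda_0=\kappa^3\pi_l(\kappa),\qquad 1-\lambda_{k+1}=(1-\lambda_k)^2.$$
This proves (6) with $\lambda=\lambda_m$. ∎

If $\lambda$ were $1$, the unit would do exact arithmetic on $W$. A scalar $\beta$ is stored as the vector $\beta c_1$, and:

- $\mu_i(u,c_1)$ reads the $i$th coordinate of $u$;
- $\mu_1$ multiplies two stored scalars;
- $\mu_1(\beta c_1,c_j)=\beta c_j$ for $j\le\rho$.

### 4.3 The iteration

For $k\ge1$ and $t\ge2$ we define a program $P_{k,t}$. It uses all units with $\nu\le k$, ordered first by increasing $\nu$ and then by increasing $\rho$. The unit $(\nu,\rho)$ has $m=m_{\nu\rho}t$, where the integers $m_{\nu\rho}$ will be fixed below.

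The program takes $t$ chord steps to obtain $\xi_0$. It then performs $t$ steps $\xi_{j+1}=\xi_j-v_j$, where $v_j$ is meant to approximate Ulm's correction $b_j$:
$$M_0=I,\qquad M_{j+1}=2M_j-M_jG'(\xi_j)M_j,\qquad b_j=M_{j+1}G(\xi_j).\tag{8}$$
Each $M_j$ is a polynomial in Jacobians, so it acts on every quotient.

Every unit keeps $\nu^2$ vectors that store the entries of $M_j$ in its basis $c$. Initially these vectors are $c_1$ or $0$. At step $j$ the unit reads the coordinates of $G(\xi_j)$ and of the vectors $G'(\xi_j)c_i$. It evaluates (8) in its own arithmetic and obtains stored coordinates $\hat b_1,\dots,\hat b_\nu$ of $b_j$. It then forms
$$w=\sum_{i\le\rho}\mu_1(\hat b_i,c_i).$$
These instructions are executed whether or not the unit fits the problem.

Starting from $v=0$, the units in turn perform
$$v\leftarrow v-\mu_1(c_1,v)+w.\tag{9}$$
The final value is $v_j$. The result of the program is $\xi_t$.

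A unit that does not fit the problem may produce a very large error. The purpose of (9) is that a later, more accurate unit erases it.

**Theorem 2** *(i) For every $n$ there are a rational table (2) and a number $E_n>1$ with the following property. For every real analytic problem in at most $n$ unknowns that satisfies (A) and (B),*
$$\|x_s-r\|\le2^{-E_n^{\,s}}\qquad\text{for all sufficiently large }s.$$

*(ii) There is a single rational table (2) such that, for every real analytic problem in any dimension that satisfies (A) and (B),*
$$\|x_s-r\|\le2^{-2^{s/\log s}}\qquad\text{for all sufficiently large }s.$$

*In both cases the threshold for $s$ depends on the problem.*

*Proof* Let $k\ge\dim V$. By Lemma 4(a), units with $\nu>\dim V$ do not affect the result. Hence the thresholds for $t$ in Steps 1–3 do not depend on $k$. In Steps 1 and 2 we assume that $\xi_0,\dots,\xi_j$ lie within distance $1$ of $r$. Step 3 verifies this inductively.

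*Step 1: one unit.* Let $W$ have type $(\nu,\rho)$, and let $v$ be the vector received by the unit of that type.

The earlier units execute at most $C't$ instructions in all, where $C'$ is determined by $(\nu,\rho)$ and the earlier numbers $m_{\nu'\rho'}$. For large $t$, their coefficients are bounded by $t$, and so are $G,G',G''$ at their base points. One instruction therefore raises a common bound $H\ge1$ on the norms of their vectors to at most $2tH^2$. Hence
$$\|v\|\le(2t)^{2^{C't}}\le2^{2^{(C'+1)t}}.$$

By (6), the coordinates of $w$ in $W$ are polynomials in $\lambda$, and at $\lambda=1$ they are the coordinates of $\Pi b_j$. They are obtained by at most $C''t$ additions, subtractions and multiplications, where $C''$ depends only on $\nu$. The inputs are $\lambda$, the constants $0$ and $1$, and coordinates that are $O(t)$ by Lemma 4(b).

For large $t$, these polynomials are thus bounded by $2^{2^{(C''+1)t}}$ on the disc $|\lambda-1|\le1$. By Schwarz's lemma, each differs from its value at $1$ by at most twice this bound times $|\lambda-1|$.

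Choose an integer $m_{\nu\rho}\ge\max(C',C'')+3$. This fixes all the $m_{\nu\rho}$ recursively, independently of the problem and of $k$. Since $\|\Pi\|=O(t)$, the outgoing vector $v^+$ of (9) satisfies, in $W$,
$$v^+-b_j=(I-\Pi)(v-b_j)+O(\eta),\qquad \eta=2^{-2^{2t}}.\tag{10}$$

*Step 2: all units.* We claim that in every quotient $W$, uniformly in $j$,
$$\|v_j-b_j\|_W=O\bigl(t^{\dim W}\eta\bigr).$$
We use induction on $\dim W$, the case $W=0$ being trivial.

If $W$ has two different minimal invariant subspaces $U$ and $U'$, then it embeds in $W/U\oplus W/U'$, and the claim follows.

Otherwise $W$ has a type $(\nu,\rho)$ and a core $U$. By Lemma 4(a), the unit $(\nu,\rho)$ and all later units change nothing in $W/U$. So $v$ and $v_j$ agree in $W/U$, where the claim is known. The map $I-\Pi$ vanishes on $U$ and has norm $O(t)$. Hence (10) gives the required bound for $v^+-b_j$ in $W$. Again by Lemma 4(a), the later units change nothing in $W$, so $v_j=v^+$ there. This proves the claim.

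Taking $W=\mathcal V$, we get $\|v_j-b_j\|\le\eta'=2^{-2^{t+2}}$ for large $t$.

*Step 3: convergence.* Put $J=G'(r)$, $\varepsilon_j=\|I-M_jJ\|$ and $d_j=\|\xi_j-r\|$, in the norm of (A). We have
$$I-M_{j+1}J=(I-M_jJ)^2+M_j\bigl(G'(\xi_j)-J\bigr)M_jJ.$$
Therefore, while $\varepsilon_j,d_j\le1$,
$$\varepsilon_{j+1}\le\varepsilon_j^2+Cd_j,\qquad d_{j+1}\le\varepsilon_{j+1}d_j+Cd_j^2+\eta'.$$
Consequently $\omega_j=\max(\varepsilon_j,d_j^{1/2})$ satisfies $\omega_{j+1}\le\max(C_1\omega_j^2,\,2\sqrt{\eta'})$ for some $C_1\ge1$.

Since $\varepsilon_0\le q$ and $d_0\le q^tR$, we have $\limsup_{t\to\infty}\omega_j\le q^{2^j}$ for each fixed $j$. Choose $j_0$ with $C_1q^{2^{j_0}}<\frac12$. For large $t$, all $\omega_j$ then stay below $1$, and
$$\|\xi_t-r\|\le2^{-2^{t-j_0}}.$$

*Step 4: the table.* The length of $P_{k,t}$ is at most $\Lambda_kt$, where $\Lambda_k$ is nondecreasing and depends only on $k$. Apply Lemma 1 with derivative bound $t$ and $\varepsilon=2^{-2^t}$. This gives a finite table with at most $4\Lambda_kt$ evaluations.

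For fixed $k$ and large $t$, all base points lie in a fixed compact set, so the hypothesis of Lemma 1 holds. The error of the table is therefore at most $2^{-2^{t/2}}$ for large $t$.

For (i), take $k=n$ and run these tables for $t=2,4,8,\dots$, each starting again from $x_0$. Let $x_s$ be the result of the last completed table, or $x_0$ if there is none. If that table has parameter $t$, then $s<16\Lambda_nt$. So (i) holds with $E_n=2^{1/(32\Lambda_n)}$.

For (ii), let $k=k(t)$ increase to infinity so slowly that, for large $t$, we have $\Lambda_{k(t)}\le\sqrt{\log t}$ and every unit in use has $l\ge k(t)$. The free coefficients of a unit sum to at most $2^{1-l}$. Hence, for large $t$, the base points $p_i$ and the arguments of the $g_i$ lie in the unit ball for all units at once, and Lemma 1 still applies. Now $s<16t\sqrt{\log 2t}$, which implies $s/\log s\le t/2$ for large $s$. ∎

## 5 Computational efficiency

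Theorem 2 gives $E\ge E_n>1$ with no renewal of $\Gamma$. We now examine what happens when (B) fails, and how often it holds. We use the Remez inequality [2]: if $p$ is a real polynomial of degree at most $s$ and $S$ is a subset of positive measure of a bounded interval $\mathcal I$, then
$$\sup_{\mathcal I}|p|\le\bigl(4|\mathcal I|/|S|\bigr)^s\sup_S|p|.$$

**Lemma 5** *Let $p_s$ be real polynomials with $\deg p_s\le s$ and $|p_s(\tau_0)|=1$. Then the set of real $\tau$ with $|p_s(\tau)|^{1/s}\to0$ has measure zero.*

*Proof* Otherwise, by Egorov's theorem, the convergence is uniform on a bounded set $S$ of positive measure. The Remez inequality on an interval containing $S$ and $\tau_0$ then gives $p_s(\tau_0)\to0$, a contradiction. ∎

*Case of a linear block.* Take $x_0=0$, and let $U_1\subsetneq U_2$ be a linear block. We have $r\notin U_1$. Otherwise $G(U_1)=G(r+U_1)\subseteq U_1$, contrary to the minimality of $V$. We can therefore choose the complements defining the coordinates (3) so that the second component of $r$ is nonzero.

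Multiply the second group of equations in (3) by $\tau$. This amounts to replacing $\Gamma$ by $\Gamma_\tau=(I+(\tau-1)P)\Gamma$, where $P$ is a projection onto that group. The third components of the points (2) do not depend on $\tau$. By induction, the second component of $x_s$ is a polynomial in $\tau$ of degree at most $s$, and it vanishes at $\tau=0$. So Lemma 5 applies to a suitable linear functional of the second component of $x_s-r$.

*Case of an affine system.* Let $F(x_0)\ne0$ and replace $\Gamma$ by $\tau\Gamma$. Then $x_s-r$ is a polynomial in $\tau$ of degree at most $s$, equal to $x_0-r\ne0$ at $\tau=0$. By Lemma 5 and polar coordinates, a given table is superlinear only for a null set of matrices $\Gamma$.

*Case of a non-affine system.* Let $F(x_0)\neq0$, and suppose that (A) holds for some $\Gamma$. Then $J_0=F'(x_0)$ is invertible. There are at most countably many zeros $r$ with $F'(r)$ invertible. For each of them, $x_0-r$ is a cyclic vector of $\Gamma F'(r)$ for almost every $\Gamma$. Since $V$ contains $x_0-r$ and is invariant under $G'(r)$, we get $V=\mathbb R^n$ for almost every $\Gamma$ satisfying (A). For $n=1$ this already gives (B).

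Let $n\ge2$. Some matrix $T=J_0^{-1}F'(x)$ is not scalar. Otherwise the $i$th component of $J_0^{-1}F$ would depend only on the $i$th variable, and all components would have the same derivative, making $F$ affine.

Each off-diagonal entry of $T$ is nonzero in some basis, so all of them are nonzero in a generic basis. Suppose that $\Gamma J_0$ is diagonal in such a basis, with distinct nonzero entries. Then $\Gamma J_0$ and $\Gamma J_0T$ generate all matrices. This property is Zariski open in $\Gamma$, so it holds for almost every $\Gamma$. For such $\Gamma$ the only invariant subspaces are $0$ and $\mathbb R^n$. As $G''\not\equiv0$, condition (B) follows.

We collect these three cases.

**Theorem 3** *Let $F$ be real analytic on $\mathbb R^n$, with $F(x_0)\ne0$.*

*(i) Suppose that (A) holds and (B) fails. Then every table (2), used with $\Gamma_\tau$, fails to converge superlinearly to $r$ for almost every $\tau$.*

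*(ii) If $F$ is affine, every table fails to converge superlinearly for almost every $\Gamma$ satisfying (A).*

*(iii) If $F$ is not affine, the bounds of Theorem 2 hold for almost every $\Gamma$ satisfying (A).*

**Remark 2** Parts (i) and (ii) must allow exceptional matrices, since an affine system with $\Gamma=F'(x_0)^{-1}$ is solved in one step. Problem 4 below shows that a linear block can be an obstruction even for this choice of $\Gamma$.

**Remark 3** There is no conflict with the lower bounds of [1]. Those bounds concern the worst problem for a given $s$. Theorem 2 fixes the problem and lets $s$ grow.

## 6 Examples

**Problem 1** Let $f(x)=x^2-2$ and $x_0=1$. The chord method has linear convergence factor $\sqrt2-1$. In (4) we have $Q_k(u)=u^2/2$, and a hand calculation gives the following errors.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\lvert\xi_k-\sqrt2\rvert$ | 0.41 | 0.42 | 0.36 | 0.24 | 0.072 | $2.9\cdot10^{-3}$ | $2.1\cdot10^{-6}$ | $7\cdot10^{-12}$ |

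The initial phase and the quadratic phase of Theorem 1 are both visible.

**Problem 2** Let $F(x)=Kx+(\phi_i(x^i))_{i=1}^n$, where the $\phi_i$ are analytic and the directed graph of the matrix $K$ is strongly connected. Let $r$ be a zero with $F'(r)$ invertible and all $\phi_i''(r^i)\ne0$. This class contains Problem 4 of [11]. We show that, with $\Gamma=F'(x_0)^{-1}$, Theorem 2 applies for almost every $x_0$ near $r$.

Condition (A) holds for $x_0$ near $r$. Write $\odot$ for the componentwise product. Then $G''(x_0)(u,v)=C(u\odot v)$ with $C=\Gamma\operatorname{diag}(\phi_i''(x_0^i))$ invertible. Put $h=G(x_0)$ and $w=C(h\odot h)$.

The functions $h^i$ and $h^jw^i-h^iw^j$ $(i\ne j)$ are analytic in $x_0$. Their leading terms in $d=x_0-r$ are the nonzero polynomials $d^i$ and $\sum_k(C_{ik}d^j-C_{jk}d^i)(d^k)^2$, with $C$ taken at $r$. So for almost every $x_0$, the ratios $w^i/h^i$ are defined and distinct.

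Since $h\in V$ and $C(V\odot V)\subseteq V$, a dimension count gives $\operatorname{span}(V\odot V)=h\odot V$. Thus the componentwise quotient $V/h$ is a unital subalgebra of $(\mathbb R^n,\odot)$. It contains a vector with distinct entries, so $V=\mathbb R^n$.

Now let $U\ne0$ be invariant, and let $S$ be the union of the supports of its vectors. Then $\Gamma\mathbb R^S\subseteq U\subseteq\mathbb R^S$, so these three spaces coincide. Hence $F'(x_0)$ preserves $\mathbb R^S$, and connectivity forces $U=\mathbb R^n$. This proves (B).

**Problem 3** Let $F=\nabla f$, where $f$ is real analytic and $\ell I\preceq\nabla^2f\preceq LI$ with $\ell>0$. Take $\Gamma=I/L$. Then (A) holds for every $x_0$, and (2) is a fixed-step gradient method.

The Jacobians are symmetric, so orthogonal complements in $V$ of invariant subspaces are invariant. Hence (B) fails exactly when the restriction of $f$ to $x_0+V$ splits in orthogonal coordinates as $f_1(u')+f_2(u'')$, with $f_2$ a quadratic in at least one variable. In every other case the table of Theorem 2(ii) converges superlinearly. It needs no knowledge of $\ell$, of the dimension, or of the distance to the minimizer.

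**Problem 4** Let $F(u,v)=(u,(1+u)v)$, whose second equation is a linear block. Take $x_0=(\alpha,\beta)$ near $r=0$ with $\beta\ne0$, and let $\Gamma=F'(x_0)^{-1}$. With $\tau=\alpha/(1+\alpha)$,
$$G(c\alpha,\beta w)=\bigl(c\alpha,\ \beta[(1-\tau+c\tau)w-c\tau]\bigr).$$
By induction, every point (2) has the form $(c\alpha,\beta w(\tau))$, where $c$ is a constant and $w$ is a polynomial with $w(1)=1$. For $x_s$ the degree of $w$ is at most $s$. By Lemma 5, every table fails to converge superlinearly for almost every $\alpha$, even a table designed for this particular $F$.

## 7 Concluding remarks

The scheme of Sharma and Guha uses the nonlinearity of an equation to gain one order between Jacobian updates. We have shown that the same resource can replace the updates altogether. For real analytic systems under the chord contraction condition, prescribed linear combinations of residuals give an efficiency index greater than one whenever there is no linear block. When there is one, almost every scaling of it rules out superlinear convergence.

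The construction for systems assumes exact arithmetic, uses very large coefficients, and has a long initial phase. Its index $E_n$ is extremely close to $1$. The best index attainable in dimension $n$ remains undetermined, and we do not know whether $2^{1/4}$ is close to optimal for scalar equations.

## References

1. Arjevani, Y., Shamir, O.: On the iteration complexity of oblivious first-order optimization algorithms. In: Proc. ICML (2016). arXiv:1605.03529
2. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, New York (1995)
3. Broyden, C.G., Dennis, J.E., Moré, J.J.: On the local and superlinear convergence of quasi-Newton methods. J. Inst. Math. Appl. **12**, 223–245 (1973)
4. Colbrook, M.J.: Adversarial Wronskians: a proof of the Kung–Traub conjecture. arXiv:2610.40660 (2026)
5. Hald, O.H.: On a Newton–Moser type method. Numer. Math. **23**, 411–426 (1975)
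6. Kidger, P., Lyons, T.: Universal approximation with deep narrow networks. In: Proc. COLT (2020). arXiv:1905.08539
7. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
8. Razmyslov, Yu.P.: Identities of Algebras and Their Representations. American Mathematical Society, Providence (1994)
9. Schulz, G.: Iterative Berechnung der reziproken Matrix. Z. Angew. Math. Mech. **13**, 57–59 (1933)
10. Shamanskii, V.E.: A modification of Newton's method. Ukr. Math. J. **19**, 118–122 (1967)
11. Sharma, J.R., Guha, R.K.: Simple yet efficient Newton-like method for systems of nonlinear equations. Calcolo **53**, 451–473 (2016)
12. Taylor, A., Drori, Y.: An optimal gradient method for smooth strongly convex minimization. arXiv:2101.09741 (2021)
13. Traub, J.F.: Iterative Methods for the Solution of Equations. Prentice-Hall, Englewood Cliffs (1964)
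14. Ulm, S.: On iterative methods with successive approximation of the inverse operator (in Russian). Izv. Akad. Nauk Est. SSR **16**, 403–411 (1967)
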